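# Independence Breaking in Neural Network Field Theory: Three Neurons, Four Neurons, and Reflection Positivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinitely wide network of independent neurons is a free field theory. Demirtas, Halverson, Maiti, Schwartz and Stoner obtained $\phi^4$ theory by making the neurons dependent. We determine how much independence can be kept, for identically distributed, sign-symmetric neurons of finite variance.

Every centered, translation-invariant random tempered distribution of finite variance, including continuum $\phi^4$ theory in two and three dimensions, is a limit in law of cosine networks in which any *three* neurons are exactly independent. Suppose instead that any *four* neurons are independent, and that the limit is a reflection-positive measure which continues to a scalar Wightman theory in $d\ge2$. Then that theory is a generalized free field. This remains true when the four-neuron marginals at width $N$ are within $o(N^{-2})$ of independence in total variation, and the exponent $2$ is optimal. For limits that are only Euclidean invariant and clustering, no finite order of independence forces Gaussianity.

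The lower bound comes from a rigidity theorem: a one-sided bound on the connected four-point function, at mirror-image test functions, already makes such a quantum field theory free.

## 1 Introduction

A neural network with random parameters is a random function, and so it defines a Euclidean field theory. At infinite width, the central limit theorem (CLT) usually makes this theory Gaussian [1, 2]. An interacting neural network field theory (NN-FT) must therefore evade a hypothesis of the CLT.

Demirtas, Halverson, Maiti, Schwartz and Stoner [3] turned this observation into a method. They kept the width infinite and multiplied the parameter density by $\exp(-\frac{\lambda}{4!}\int\phi^4)$. The neurons become dependent, and the field becomes $\phi^4$ theory. Their deformation shifts the two-point function, so it is already visible in the joint law of two neurons. They also singled out reflection positivity in interacting NN-FTs as something that remained to be understood.

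Independence comes in degrees, which suggests two questions:

- How much independence can a network keep while producing an interacting quantum field theory?
- Does reflection positivity change the answer?

We answer both. Readers who know the setting may turn to Section 1.3.

### 1.1 Networks with Limited Independence

Fields are random elements of $\mathcal S'(\mathbb R^d)$, and test functions are real. A *neuron law* $\nu$ is the law of a random field $h$ that is symmetric under $h\to-h$ and has a finite, continuous kernel

$$G(f,g)=\mathbb E[h(f)h(g)].$$

The symmetry holds whenever the output weight is symmetric and independent of the other parameters. No functional form is assumed for $h$.

A *network* of width $N$ with neuron law $\nu$ is

$$\phi_N=\frac1{\sqrt N}\sum_{i=1}^N h_i, \tag{1}$$

where each $h_i$ has law $\nu$ and the joint law is arbitrary. We measure the dependence among $k$ neurons by

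$$\Delta_k(N)=\binom Nk^{-1}\sum_{|S|=k}d_{\rm TV}\big(\mathrm{Law}(h_i)_{i\in S},\ \nu^{\otimes k}\big). \tag{2}$$

Taking marginals shows that $\Delta_j\le\Delta_k$ for $j\le k$. The network is *$k$-wise independent* if $\Delta_k=0$.

A law $\mu$ is the *limit* of a sequence of networks if every vector $(\phi_N(f_1),\dots,\phi_N(f_r))$ converges in law to its counterpart under $\mu$. We write $G_\mu$ for the two-point function of $\mu$, and $G^{(n)}_c$ for its connected correlators.

Let $\Theta$ be reflection in the time coordinate $x^0$, and let $\mathcal D_+=C_c^\infty(\{x^0>0\})$. For $d\ge2$, we call $\mu$ *quantum* if the following hold.

- **Reflection Positivity.** The law $\mu$ is Euclidean invariant and has moments of all orders. Moreover $\mathbb E[(\Theta F)F]\ge0$ for every real polynomial $F$ in the variables $\phi(f)$, $f\in\mathcal D_+$.
- **Continuation.** At distinct points, the correlators of $\mu$ are the Schwinger functions of a Hermitian scalar Wightman field $A$ with a unique vacuum.

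Measures satisfying the Osterwalder–Schrader axioms are quantum [4, 5]. A quantum law is *free* if $A$ is a generalized free field, meaning that its truncated functions of order $n\ge3$ vanish. Otherwise it is *interacting*.

*Example: Cosine Networks*

The free scalar architecture of [2, 3] has neurons

$$h(x)=\sqrt{\frac{2\,\mathrm{vol}(B_\Lambda)}{(2\pi)^d}}\ \frac{a\cos(b\cdot x+c)}{\sqrt{b^2+m^2}}. \tag{3}$$

Here $a\sim\mathcal N(0,1)$, $b$ is uniform in the ball $B_\Lambda$, and $c$ is uniform in $[-\pi,\pi]$, all independent. The kernel $C$ is the propagator $1/(p^2+m^2)$, cut off at $|p|=\Lambda$.

Any translation-invariant kernel can be obtained similarly, without a cutoff. The Bochner–Schwartz theorem gives $G(f,f)=\int|\hat f|^2\,d\rho$ for a tempered positive measure $\rho$. Choose $q$ so that $Z=\int(1+p^2)^{-q}\,d\rho$ is finite, and take

$$h(x)=\sqrt{2Z}\,(1+b^2)^{q/2}\,a\cos(b\cdot x+c),\qquad b\sim Z^{-1}(1+p^2)^{-q}\rho(dp). \tag{4}$$

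This neuron has kernel $G$. Since $|h(f)|\le C_f|a|$, all its smeared moments are finite.

### 1.2 Related Work

**Realizing field theories.** Ferko, Halverson and Mutchler [6] showed that every law on $\mathcal S'$ has a neural network description, with an architecture supplied by the Borel isomorphism theorem. Frank [7] gave a constructive treatment of two-dimensional $\phi^4$ theory in finite volume. Harvey [8] and Ferko and Mutchler [9] found obstructions to the Osterwalder–Schrader axioms at finite width.

The limitations of fully independent cosine neurons for lattice $\phi^4$ theory are studied in [10]. The authors of [11] note that a conditionally Gaussian field has a fourth cumulant of the wrong sign for $\phi^4$ theory. That sign argument does not apply here, because four-wise independence allows a negative fourth cumulant in the limit.

**Limited independence.** The CLT can fail for pairwise independent variables [12], and for $k$-wise independent variables with any fixed $k$ [13, 14]. The connection with the classical moment problem is developed in [15]. Alon, Goldreich and Mansour [16] showed how to repair almost $k$-wise independent signs. O'Donnell and Zhao [17] did so using duality and hypercontractivity, and Section 2.1 adapts their idea. This literature suggests that no finite $k$ restores the CLT. We find that $k=4$ does, once the limit is required to be quantum.

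**Criteria for free fields.** A Wightman field with a c-number commutator is a generalized free field [18, 19]. So is one with a vanishing even truncated function of order at least four, by a theorem of Baumann [20]. Newman [21] proved a Euclidean counterpart for Lee–Yang models. These criteria assume an identity. Four-wise independence supplies only an inequality, because fourth moments can be lost in the limit. The criterion by inequality in Theorem 2 is, to our knowledge, new.

### 1.3 Summary of Results and Organization

- **Three-Wise Independence Allows Every Theory.** For a fixed neuron law with kernel $G$, the limits of three-wise independent networks are exactly the centered laws with $G_\mu\le G$. Only the signs of the output weights need to be correlated. This is Theorem 1, in Section 2.
- **Invariance and Clustering Are Not Enough.** For every $k$, some $k$-wise independent cosine networks have a non-Gaussian, Euclidean-invariant limit with finite-range dependence. The example ends Section 2.
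- **Rigidity of Quantum Fields.** A centered quantum law is free if, for some constant $K$,
$$G^{(4)}_c(\Theta f,\Theta f,f,f)\le K\,G_\mu(\Theta f,f)^2\qquad\text{for all }f\in\mathcal D_+.$$
This is Theorem 2, in Section 3.
- **Four-Wise Independence Allows Only Free Quantum Theories.** For a fixed neuron law, an interacting quantum limit requires $\liminf N^2\Delta_4>0$. Conversely, every centered quantum law is reached with $\Delta_3=0$ and with $N^2\Delta_4$ growing as slowly as desired. This is Theorem 3.

## 2 Interactions from Three-Wise Independent Neurons

We first show how much independence can survive a deformation of the parameter density.

**Theorem 1.** *Let $\nu$ be a neuron law with kernel $G$, let $\mu$ be a law on $\mathcal S'(\mathbb R^d)$, and let $\omega(N)\to\infty$.*

*(a) If $\mu$ is centered and $G_\mu(f,f)\le G(f,f)$ for all $f$, then $\mu$ is a limit of three-wise independent networks with neuron law $\nu$. These conditions are necessary even for pairwise independent networks.*

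*(b) Let $k\ge3$, and let $\mu$ and $\nu$ have moments of all orders. Suppose the correlators of $\mu$ through order $k$ are those of the centered Gaussian with kernel $G$. Then $\mu$ is a limit of $k$-wise independent networks with neuron law $\nu$. In addition, correlators of all orders can be made to converge on any countable family of test functions chosen in advance.*

*In both constructions the networks are exchangeable, they are obtained from independent neurons by changing signs, and $\Delta_4(N)\le\omega(N)/N^2$ for large $N$.*

The proof has three parts.

- **Correcting the Signs.** Section 2.1 treats a deformation that depends on finitely many modes and preserves their first $k$ moments. A small correction makes the neurons exactly $k$-wise independent.
- **Matching Moments.** Section 2.2 approximates the marginals of $\mu$ by such deformations.
- **Passing to the Field.** Section 2.3 lets the number of modes grow with the width.

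### 2.1 Correcting the Signs

Let $\gamma$ be the standard Gaussian law on $\mathbb R^r$. Call $F:\mathbb R^r\to[0,\infty)$ *$k$-admissible* if it is bounded and continuous, and $F-1$ is orthogonal in $L^2(\gamma)$ to every polynomial of degree at most $k$.

Fix test functions $e_1,\dots,e_r$ that are orthonormal for $G$. Write $h_i=s_i\tau_i$, where the $\tau_i$ have law $\nu$ and the $s_i$ are uniform signs, all independent. In this subsection $\mathbb E$ refers to this product law. Set

$$X=(\phi_N(e_1),\dots,\phi_N(e_r)).$$

**Lemma 1.** *Let $k\ge3$ and let $F$ be $k$-admissible. There are probability densities $D_N(\tau,s)$, relative to the product law, with the following properties:*

1. *Under $D_N$, the $\tau_i$ remain independent with law $\nu$, and the network is $k$-wise independent.*
2. *$D_N\le\max(2,\|F\|_\infty)$, and $\mathbb E|D_N-F(X)|^2\to0$.*
3. *$\Delta_4(N)\le\max(2,\|F\|_\infty)\binom N4^{-1/2}$.*

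*Proof.* Put $g=F-1$. At fixed $\tau$, expand in the signs:

$$g(X)=\sum_{S}\hat g_\tau(S)\,s_S,\qquad s_S=\prod_{i\in S}s_i,\qquad w(\tau):=\sum_{|S|\le k}\hat g_\tau(S)^2.$$

We first show that $\mathbb E w\to0$. Let $0<t<1$, and form $X'$ from $X$ by multiplying each $s_i$ by an independent sign of mean $t$. Then

$$\mathbb E[g(X)g(X')]=\mathbb E\sum_St^{|S|}\hat g_\tau(S)^2\ \ge\ t^k\,\mathbb E w.$$

By the CLT, $(X,X')$ converges to a pair of standard Gaussian vectors with correlation $t$. The left side therefore converges to $\sum_nt^n\|g_n\|^2_{L^2(\gamma)}$, where $g_n$ is the Hermite component of $g$ of degree $n$. Admissibility gives $g_n=0$ for $n\le k$. Hence $\limsup\mathbb Ew\le t\|g\|^2_{L^2(\gamma)}$, and we let $t\to0$.

Next we remove the low-order coefficients exactly. For a polynomial $q(s)$ of degree at most $k$, Bonami's inequality [22] states that $\|q\|_4\le3^{k/2}\|q\|_2$. Together with $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, it gives $\|q\|_2\le3^k\|q\|_1$. Thus, at fixed $\tau$,

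$$|\mathbb E_s[g(X)q]|\le\delta\,\|q\|_1,\qquad\delta:=3^k\sqrt{w(\tau)}.$$

By the Hahn–Banach theorem there is a function $\psi_\tau(s)$ with $|\psi_\tau|\le\delta$ that has the same coefficients as $g(X)$ for all $|S|\le k$. The possible choices form a nonempty compact subset of a finite-dimensional space, with closed graph in the coefficients of $g(X)$. We may therefore choose $\psi_\tau$ measurably. Define

$$D_N=\frac{F(X)+\delta-\psi_\tau}{1+\delta}. \tag{5}$$

This function is nonnegative. At fixed $\tau$, its mean is $1$ and its coefficients of orders $1,\dots,k$ vanish. So the law of $\tau$ is unchanged, and any $k$ signs are uniform and independent given $\tau$. This proves property 1.

Property 2 follows from $\mathbb E\delta^2\to0$ and the bounds

$$D_N\le\frac{\|F\|_\infty+2\delta}{1+\delta},\qquad |D_N-F(X)|\le(2+\|F\|_\infty)\,\delta.$$

Finally, let $|S|=4$. Given $\tau$, the signs in $S$ have density $1+\hat D_{N,\tau}(S)s_S$. The corresponding distance in (2) is thus at most $\mathbb E|\hat D_{N,\tau}(S)|$. Cauchy–Schwarz and Parseval give $\Delta_4^2\le\binom N4^{-1}\mathbb E D_N^2$, which proves property 3. $\square$

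By property 2 and the CLT, the law of $X$ under $D_N$ converges to $F\gamma$. If $\nu$ has all moments, every moment of $X$ is bounded uniformly in $N$ under the product law. In that case all moments under $D_N$ converge too.

### 2.2 Matching Moments

**Lemma 2.** *Let $Y$ be a random vector in $\mathbb R^r$.*

*(a) If $Y$ is centered and $\mathrm{Cov}\,Y\le I$, its law is a weak limit of laws $F\gamma$ with $F$ $3$-admissible.*

*(b) If $Y$ has all moments, and they agree with those of $\gamma$ through order $k$, its law is a limit of laws $F\gamma$ with $F$ $k$-admissible. The convergence holds weakly and in every moment.*

*Proof.* We start with (b). Replace $Y$ by $\sqrt{1-\eta}\,Y+\sqrt\eta\,Z$, where $Z\sim\gamma$ is independent of $Y$. Then mix the resulting law with $\gamma$, giving $\gamma$ weight $\eta$. Both operations preserve the moments through order $k$. As $\eta\to0$ we recover the original law, weakly and in all moments. We may therefore assume that the law is $F\gamma$ with $F$ continuous and $F\ge\eta>0$.

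Monomials are linearly independent on a ball. Hence there are continuous, compactly supported functions $\beta_\alpha$, $|\alpha|\le k$, with $\int x^{\alpha'}\beta_\alpha\,d\gamma=\delta_{\alpha\alpha'}$ for $|\alpha'|\le k$. Set

$$F_M=\min(F,M)+\sum_{|\alpha|\le k}\beta_\alpha\int x^\alpha\,(F-M)_+\,d\gamma.$$

The moments of $F_M\gamma$ through order $k$ equal those of $F\gamma$. The integrals in the sum tend to zero as $M\to\infty$, so $F_M\ge0$ for large $M$. Thus $F_M$ is $k$-admissible, and dominated convergence proves (b).

For (a), truncate $Y$, recenter it, and multiply it by a constant slightly below $1$. This lets us assume that $Y$ is bounded and $\mathrm{Cov}\,Y<I$.

Every real symmetric three-tensor is a finite sum of cubes, so $-\mathbb E\,Y^{\otimes3}=\sum_jv_j^{\otimes3}$ for some vectors $v_j$. Put $V=\sum_j\zeta_jv_j$, where the $\zeta_j$ are independent, bounded and centered, with third moment $1$. For small $\eta$, let

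$$Y_\eta=Y+\eta^{-1/3}\epsilon\,V+\eta^{-1/2}\epsilon'Z_\eta,\qquad Z_\eta\sim\mathcal N\big(0,\ I-\mathrm{Cov}\,Y-\eta^{1/3}\mathrm{Cov}\,V\big).$$

Here $\epsilon,\epsilon'$ are Bernoulli variables of mean $\eta$, and all ingredients are independent. The first three cumulants add, so $Y_\eta$ has mean zero, covariance $I$, and vanishing third moments. It equals $Y$ with probability at least $1-2\eta$. Apply (b) to $Y_\eta$ and let $\eta\to0$. $\square$

### 2.3 From Finitely Many Modes to a Field

*Proof of Theorem 1.* Take $k=3$ in case (a). Choose a dense sequence $f_1,f_2,\dots$ in $\mathcal S$, containing the prescribed countable family in case (b).

Fix $n$. Choose a $G$-orthonormal basis $e_1,\dots,e_r$ for the span of $f_1,\dots,f_n$, modulo null vectors. A null test function gives zero almost surely, both under $\mu$ and in every network.

Lemma 2 supplies a $k$-admissible $F_n$ for which the induced law of $(\phi(f_1),\dots,\phi(f_n))$ is within $1/n$ of its law under $\mu$, in the Prokhorov metric. In case (b), we also require the moments through order $n$ to be within $1/n$.

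Apply Lemma 1 to $F_n$. There is an $N_n$ such that, for all $N\ge N_n$, the resulting network has errors at most $2/n$ and satisfies $\Delta_4\le\omega(N)/N^2$. Take $N_n$ strictly increasing, and use $F_n$ when $N_n\le N<N_{n+1}$. This gives the claimed convergence on the sequence $(f_j)$.

For a general test function $f$, pairwise independence gives

$$\mathbb E\,\phi_N(f-f_j)^2=G(f-f_j,f-f_j).$$

The same quantity bounds the variance under $\mu$. It can be made arbitrarily small, so convergence in law extends to all finite families of test functions. A uniformly random relabeling makes the neurons exchangeable, without changing $\phi_N$ or increasing any $\Delta_j$.

For necessity in (a), pairwise independence gives $\mathbb E\,\phi_N(f)^2=G(f,f)$. Uniform integrability makes the limit centered, and Fatou's lemma gives $G_\mu\le G$. $\square$

*Example: $\phi^4$ Theory*

Let $V$ be a bounded box, and let $\gamma_C$ be the Gaussian law with the cutoff propagator $C$. The theory constructed in [3], with its interaction restricted to $V$, is

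$$d\mu_\lambda\ \propto\ \exp\Big(-\frac\lambda{4!}\int_V\phi^4\Big)\,d\gamma_C. \tag{6}$$

It is centered. By the Brascamp–Lieb inequality [23], multiplying a Gaussian law by a log-concave function cannot increase the variance of a linear functional. Hence $G_{\mu_\lambda}\le C$.

For every $\lambda\ge0$, Theorem 1(a) therefore realizes (6) on the original architecture (3). Any three neurons have exactly the joint law that they have in the free theory. This convergence is in law only: the two-point function equals $C$ at every finite width, and the excess variance is carried by rare events.

To make the correlators converge, use (4) with the full propagator. Theorem 1(b), with $k=3$, then applies to any translation-invariant law that has all moments and is symmetric under $\phi\to-\phi$. This includes weakly coupled $\phi^4$ theory in $d=2$ and $d=3$, with all cutoffs removed. These theories are quantum and interacting [5, 24].

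*Example: Invariant, Clustering Limits at Every Order of Independence*

Given $k\ge3$, choose $l$ with $2l-1\ge k$. Let $\xi$ have the law given by $l$-point Gauss–Hermite quadrature. Its moments are standard Gaussian through order $2l-1$, and its cumulant $\kappa_{2l}$ is nonzero.

From a unit-intensity Poisson process in $\mathbb R^d$, keep the points $z$ that have no other point within distance $2$. Let $e_z$ be the $L^2$-normalized indicator of the unit ball about $z$. These functions are orthonormal. With an independent Gaussian white noise $W$ and independent copies $\xi_z$ of $\xi$, define

$$\chi=W+\sum_z\big(\xi_z-W(e_z)\big)\,e_z.$$

Conditionally on the points, the cumulants of $\chi$ through order $2l-1$ are those of white noise. Its unconditional moments through that order are therefore those of white noise as well. The moment of $\chi(f)$ of order $2l$ differs from the Gaussian value by

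$$\kappa_{2l}\ \mathbb E\sum_z\langle e_z,f\rangle^{2l},$$

which is nonzero for nonzero $f\ge0$.

Smear $\chi$ with a nonnegative radial bump function, in the manner of the smearing layers of [3]. The result is smooth, Euclidean invariant and non-Gaussian, and its values on sufficiently distant regions are independent. By Theorem 1(b) and (4), it is a limit of $k$-wise independent cosine networks.

## 3 Four-Wise Independence and Reflection Positivity

The last example shows that a lower bound needs more than invariance and clustering. We obtain one in three steps.

- **A Variance Bound.** In Section 3.1, four-wise independence bounds the variance of every quadratic observable by its Gaussian value.
- **Rigidity.** In Section 3.2, reflection positivity turns this bound into the statement that the field commutator is a c-number.
- **The Threshold.** Section 3.3 combines these results with Theorem 1.

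### 3.1 A Variance Bound

Consider a sequence of networks satisfying one of the following conditions.

**(I)** The neuron law is fixed, and $\Delta_4(N)=o(N^{-2})$.

**(II)** The networks are four-wise independent. The neuron law may depend on $N$, but the kernels converge pointwise to some $G$, and the Lindeberg condition holds:

$$\mathbb E\big[h(f)^2\,\mathbf 1\{|h(f)|>\varepsilon\sqrt N\}\big]\to0\qquad\text{for all }f\text{ and all }\varepsilon>0.$$

Condition (II) allows a cutoff to be removed as the width grows. For the architecture (3), the Lindeberg condition holds when $\Lambda^d/N\to0$.

**Lemma 3.** *Under (I) or (II), any limit $\mu$ is centered and has $G_\mu=G$. Every quadratic form $Q$ in finitely many smeared fields satisfies*

$$\mathrm{Var}_\mu\,Q\le\mathrm{Var}_G\,Q, \tag{7}$$

*where the right side is computed in the centered Gaussian theory with kernel $G$. In particular,*

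$$G^{(4)}_c(f,f,g,g)\le0\qquad\text{for all real }f,g. \tag{8}$$

*Proof.* Fix $f_1,\dots,f_r$ and put $Y_i=(h_i(f_1),\dots,h_i(f_r))$. In either case we can choose $1\le M_N=o(\sqrt N)$ such that

$$\mathbb E\big[|Y_1|^2\mathbf 1\{|Y_1|>M_N\}\big]\to0,\qquad N^2M_N^4\Delta_4\to0.$$

Under (I), let $M_N\to\infty$ slowly enough. Under (II), use the Lindeberg condition.

Split $Y_i=Y_i'+Y_i''+Y_i'''$ according to whether $|Y_i|$ lies in $[0,M_N]$, $(M_N,\sqrt N]$ or $(\sqrt N,\infty)$. Each part is centered, by symmetry.

The probability that some $Y_i'''$ is nonzero is at most $\mathbb E[|Y_1|^2\mathbf 1\{|Y_1|>\sqrt N\}]$, which tends to zero. Since $|Y_i''\cdot Y_j''|\le N$,

$$\mathbb E\Big|N^{-1/2}\sum_iY_i''\Big|^2\le\mathbb E|Y_1''|^2+2N^2\Delta_2\to0.$$

Hence $X'=N^{-1/2}\sum_iY_i'$ has the same limit in law as the original sum.

A moment of $X'$ of order $p\le4$ involves at most four neurons in each term. It differs from its value for independent neurons by $O(N^{p/2}M_N^p\Delta_4)=o(1)$. For independent neurons, the odd moments vanish, the covariance tends to $G$, and the fourth cumulants are $O(M_N^2/N)=o(1)$. So the moments of $X'$ through order four converge to their Gaussian values.

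Bounded fourth moments allow us to pass to the limit in the first and second moments. Thus $\mu$ is centered, $G_\mu=G$, and $\mathbb E_\mu Q=\mathbb E_GQ$. Fatou's lemma gives $\mathbb E_\mu Q^2\le\mathbb E_GQ^2$, which is (7). The choice $Q=\phi(f)\phi(g)$ gives (8). $\square$

Inequality (8) may look harmless for $\phi^4$ theory, whose connected four-point function is nonpositive by the Lebowitz inequality [25]. But that gives (8) only for nonnegative test functions. Lemma 3 requires it for test functions that change sign.

*Example: The One-Loop Obstruction in Cutoff $\phi^4$ Theory*

The conflict can be seen directly in (6). Write $j_i=Cf_i$. The moments are smooth in $\lambda\ge0$, and the Feynman rules give

$$
\begin{aligned}
G_c^{(4)}(f_1,\dots,f_4)={}&-\lambda\int_Vj_1j_2j_3j_4\\
&+\frac{\lambda^2}2C(0)\sum_i\int_{V^2}\Big(\prod_{l\ne i}j_l(x)\Big)C(x-y)\,j_i(y)\\
&+\frac{\lambda^2}2\int_{V^2}C(x-y)^2\big[(j_1j_2)(x)(j_3j_4)(y)+\text{2 other pairings}\big]+O(\lambda^3).
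\end{aligned}
$$

Choose a nonzero real Schwartz function $u$ whose Fourier transform is supported inside $B_\Lambda$. For $n=0,1,2$, put $g_n=(-\nabla^2+m^2)\big((x^0)^nu\big)$, so that $Cg_n=(x^0)^nu$. Consider

$$Q=2\phi(g_0)\phi(g_2)-2\phi(g_1)^2.$$

Attaching propagators to the two legs of $Q$ produces the kernel

$$R(x,y)=(x^0-y^0)^2u(x)u(y),$$

which vanishes on the diagonal. A diagram therefore vanishes whenever both legs of one copy of $Q$ meet at a vertex. Through order $\lambda^2$, only the two crossed bubbles survive:

$$\mathrm{Var}_{\mu_\lambda}Q-\mathrm{Var}_{G_{\mu_\lambda}}Q=\lambda^2\int_{V^2}R(x,y)^2\,C(x-y)^2+O(\lambda^3).$$

The integral is positive, because $R$ and $C$ are nonzero real-analytic functions. So (7) fails for sufficiently small $\lambda>0$, at fixed $V$, $\Lambda$ and $m$. At these couplings, (6) is not the limit of networks satisfying (I) or (II), whatever the architecture.

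### 3.2 Rigidity of Quantum Fields

For quantum laws, the obstruction requires neither weak coupling nor a Lagrangian.

**Theorem 2.** *Let $\mu$ be a centered quantum law in dimension $d\ge2$. Suppose that, for some $K\ge0$,*

$$G^{(4)}_c(\Theta f,\Theta f,f,f)\le K\,G_\mu(\Theta f,f)^2\qquad\text{for all }f\in\mathcal D_+. \tag{9}$$

*Then $\mu$ is free. If its correlators are locally integrable functions, then $\mu$ is itself Gaussian.*

The idea is that (9) makes a two-field state a bounded bilinear function of two one-field states. This function is symmetric, because Euclidean fields commute. Its boundedness lets us continue that symmetry to real time.

Let $\mathcal H$, $\Omega$ and $H$ be the Hilbert space, vacuum and Hamiltonian of $A$. Let $E^\perp$ project onto the orthogonal complement of $\Omega$. We use two standard facts [26, 27].

**(W1)** Let $u,v\in C_c^\infty(\mathbb R^{d-1})$ be spatial test functions. The vector-valued distributions $A(t,u)\Omega$ and $A(t,u)A(t',v)\Omega$ are boundary values of holomorphic functions

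$$\psi_u(z)\quad(\mathrm{Im}\,z>0),\qquad\Psi_{uv}(z,w)\quad(0<\mathrm{Im}\,z<\mathrm{Im}\,w).$$

At imaginary times, their inner products with each other and with $\Omega$ are the Schwinger functions, with the times in the left vector reflected.

**(W2)** If a polynomial in fields smeared within a bounded region annihilates $\Omega$, then it is zero. This is the usual corollary of the Reeh–Schlieder theorem.

*Proof of Theorem 2.*

**Step 1: A bounded product.** On real polynomials in positive-time fields, define

$$(F,F')=\mathrm{Cov}_\mu(\Theta F,F').$$

This form is symmetric by reflection invariance. It is nonnegative by reflection positivity applied to $F-\mathbb EF$. Divide out its null space, complete and complexify. Call the resulting Hilbert space $\mathcal K$, and write $[F]$ for the class of $F$.

Set $|f|=\|[\phi(f)]\|$, so that $|f|^2=G_\mu(\Theta f,f)$. With $L=\sqrt{K+2}$, hypothesis (9) gives

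$$\|[\phi(f)^2]\|^2=G_c^{(4)}(\Theta f,\Theta f,f,f)+2G_\mu(\Theta f,f)^2\le L^2|f|^4.$$

For $t>0$ we have

$$4\phi(f)\phi(g)=\phi(tf+g/t)^2-\phi(tf-g/t)^2.$$

The triangle inequality and the parallelogram law bound $\|[\phi(f)\phi(g)]\|$ by $\frac L2(t^2|f|^2+t^{-2}|g|^2)$. Taking the infimum over $t$,

$$\|[\phi(f)\phi(g)]\|\le L\,|f|\,|g|.$$

The rule

$$B_0([\phi(f)],[\phi(g)])=[\phi(f)\phi(g)]$$

is therefore well defined. It extends to a bounded, symmetric, complex-bilinear map on the closed span of the classes $[\phi(f)]$.

**Step 2: Continuation to real time.** Let $\alpha,\beta\in C_c^\infty(0,\infty)$, with the support of $\alpha$ strictly before that of $\beta$. By (W1), the assignments

$$
\begin{aligned}
[\phi(\alpha\otimes u)]&\mapsto\int\alpha(s)\,\psi_u(is)\,ds,\\
[\phi(\alpha\otimes u)\phi(\beta\otimes v)]&\mapsto\iint\alpha(s)\beta(t)\,E^\perp\Psi_{uv}(is,it)\,ds\,dt
\end{aligned}
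$$

preserve inner products. Only correlators at distinct times enter this comparison. The assignments define an isometry $U$ from a closed subspace $\mathcal K_0\subset\mathcal K$ into $\mathcal H$.

Let $P_0$ be the projection onto $\mathcal K_0$. Let $\mathcal H_1$ be the closed span of the vectors $\psi_u(is)$, $s>0$. By analyticity it contains every $\psi_u(z)$. Define

$$B=UP_0\,B_0(U^{-1}\cdot\,,U^{-1}\cdot):\ \mathcal H_1\times\mathcal H_1\to\mathcal H.$$

This map is bounded, bilinear and symmetric. Letting $\alpha$ and $\beta$ tend to point masses gives

$$B(\psi_u(z),\psi_v(w))=E^\perp\Psi_{uv}(z,w) \tag{10}$$

for $z=is$, $w=it$ and $0<s<t$. Both sides are holomorphic on the connected tube $0<\mathrm{Im}\,z<\mathrm{Im}\,w$. They agree on an open subset of $(i\mathbb R)^2$, so they agree throughout the tube.

Now put $z=t+i\varepsilon$ and $w=t'+2i\varepsilon$ in (10). Integrate against $\alpha(t)\beta(t')$, where $\alpha,\beta\in C_c^\infty(\mathbb R)$ have arbitrary supports. Write $f=\alpha\otimes u$ and $g=\beta\otimes v$. The left side becomes

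$$B\big(e^{-\varepsilon H}A(f)\Omega,\ e^{-2\varepsilon H}A(g)\Omega\big).$$

Its arguments converge in norm as $\varepsilon\to0$, and the right side converges to its boundary value. Hence

$$B(A(f)\Omega,A(g)\Omega)=E^\perp A(f)A(g)\Omega.$$

The left side is symmetric in $f$ and $g$. By linearity and continuity, it follows that

$$[A(f),A(g)]\,\Omega=c(f,g)\,\Omega \tag{11}$$

for all test functions, where $c(f,g)$ is a scalar.

**Step 3: The field is free.** This step is classical [18, 19], and we include it for completeness. By (11) and (W2), $[A(f),A(g)]=c(f,g)\mathbf 1$ for compactly supported $f$ and $g$.

Exchanging two adjacent arguments in the Wightman function $\mathcal W_n$ thus changes it by $c\,\mathcal W_{n-2}$. In the expansion of $\mathcal W_n$ into truncated functions, this change is exactly the contribution of the partitions in which those two arguments form a block. Induction on $n$ shows that the truncated function $\mathcal W_n^T$ is symmetric for every $n\ge3$.

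On the support of its Fourier transform, the momenta sum to zero and the last momentum lies in the closed forward cone. By symmetry, every momentum lies in that cone, so all of them vanish. Therefore $\mathcal W_n^T$ is a polynomial.

Translate its last test function by a time $t$, and average over $t\in[0,T]$. Uniqueness of the vacuum and the spectrum condition give $\ker H=\mathbb C\Omega$. Since the field is centered, the mean ergodic theorem gives

$$\frac1T\int_0^Te^{itH}A(f_n)\Omega\,dt\to0.$$

Each product of Wightman functions in $\mathcal W_n^T$ has $A(f_n)\Omega$ at the right end of one factor. The average of $\mathcal W_n^T$ thus tends to zero. A polynomial in $t$ with this property vanishes identically, so $\mathcal W_n^T=0$ for $n\ge3$.

The correlators of $\mu$ consequently obey Wick's formula at distinct points. If they are locally integrable, they obey it as distributions. Gaussian laws are determined by their moments, so $\mu$ is then Gaussian. $\square$

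### 3.3 The Threshold

**Theorem 3.** *Let $d\ge2$.*

*(a) Every quantum limit of networks satisfying (I) or (II) is free. In particular, if networks with a fixed neuron law have an interacting quantum limit, then*

$$\liminf_{N\to\infty}N^2\Delta_4(N)>0.$$

*(b) For every centered quantum law $\mu$ and every $\omega(N)\to\infty$, there are cosine networks with a fixed neuron law and limit $\mu$ such that, for large $N$,*

$$\Delta_3(N)=0,\qquad N^2\Delta_4(N)\le\omega(N).$$

*Proof.* In (a), Lemma 3 shows that the limit is centered. Inequality (8) with $g=\Theta f$ is hypothesis (9) with $K=0$, so Theorem 2 applies. If the lower limit were zero, the same argument would apply along a subsequence.

For (b), take the neuron (4) with kernel $G_\mu$ and apply Theorem 1(a). $\square$

Interacting quantum laws exist in $d=2$ and $d=3$. So neither the order four nor the exponent two can be improved.

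*Example: Anharmonic Oscillators*

The same order of independence is the threshold for polynomial potentials in quantum mechanics. Let $H=p^2/2+P(x)$, where $P$ is a nonconstant polynomial bounded below, shifted so that the ground-state energy is zero. Let $\mu$ be the law of the centered Euclidean ground-state process. It is reflection positive, and by Theorem 1(a) it is a limit of three-wise independent cosine networks.

Suppose that it is also a limit under (I) or (II). Steps 1 and 2 of the proof of Theorem 2 apply without spatial smearing, and give $[x(t),x(0)]\Omega=c(t)\Omega$. We may differentiate on the Schwartz space. Since $\dddot x=-\frac12(pP''+P''p)$, three derivatives at $t=0$ give

$$iP''(x)\,\Omega=c'''(0)\,\Omega.$$

The ground-state wave function is strictly positive, so $P''$ is constant. Only the harmonic oscillator is possible.

## 4 Conclusions

We determined how far the independence breaking of [3] can be reduced, for identically distributed, sign-symmetric neurons of finite variance. Any centered quantum law can be reached while every triple of neurons keeps exactly the distribution it has in a free theory. For a fixed neuron law and an interacting limit, quadruples must depart from independence by at least a constant times $N^{-2}$, and any asymptotically larger allowance suffices.

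The lower bound uses the quantum structure of the limit. Euclidean invariance and clustering alone permit non-Gaussian limits at every finite order of independence. Theorem 2 also has a consequence that makes no reference to networks. For every centered interacting quantum law, some $f\in\mathcal D_+$ makes $G_c^{(4)}(\Theta f,\Theta f,f,f)$ exceed any prescribed multiple of $G_\mu(\Theta f,f)^2$. This is so even when the connected four-point function is pointwise nonpositive.

Some questions remain. Our construction starts from the target law and does not give an efficient sampler. It recovers Euclidean invariance only in the limit, and we do not know whether three-wise independence can be combined with exact invariance at every width. We have also not decided whether an interacting quantum limit is possible with $N^2\Delta_4$ bounded.
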